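# When Two Walks Meet: Mixing of Kac's Unitary Walk on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kac's walk on a connected $d$-vertex graph repeatedly applies a Haar-random $\mathrm U(2)$ gate to the two coordinates of a uniformly random edge. The squared moduli of one column form the Kipnis–Marchioro–Presutti (KMP) process, which mixes within $O(\log d)$ single-particle relaxation times [CLQ+26]. We show that the whole matrix is governed by a different quantity, the meeting time $T_{\rm meet}$ of two random walks. On every connected graph, the total variation mixing time on $\mathrm U(d)$ lies between $\Omega(T_{\rm meet}/\log^{15}d)$ and $O(T_{\rm meet}\log d)$. Even on graphs of maximum degree three, it can exceed both the relaxation time and the dimension of the group by a power of $d$.

The lower bound comes from a growth law for circuit complexity, with ancillary coordinates allowed and at sufficiently small inverse-polynomial accuracy. The expected complexity after $k$ steps equals the expected number of pairs of walkers that have met, up to an additive $d$ and factors polylogarithmic in $dk$. The main technical step rounds a two-particle test function to a metric on the graph, along which the circuit can be compressed.

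## 1 Introduction

Kac's walk [Kac56] builds a random rotation out of random rotations of pairs of coordinates. It is well understood when all pairs may interact. One column mixes in $\Theta(d\log d)$ steps [PS17]. For the whole matrix in $\mathrm{SO}(d)$, Oliveira [Oli09] proved an $O(d^2\log d)$ bound in Wasserstein distance. Pillai and Smith [PS26] obtained the same bound in total variation, and Jiang [Jia26] removed the logarithm. Intermediate numbers of columns are treated in [PSV26] and, for a parallel unitary walk, in [CQS+26].

Less is known when only the edges of a graph may interact. With Haar-random $\mathrm U(2)$ gates, the squared moduli of one column evolve as the continuous KMP process [KMP82]. Pymar and Rivera [PR26] bounded the mixing time of its discrete version by the meeting time of two random walks, times a logarithm. Chen, Liu, Qin, Schulman, Song, Yao and Zhao [CLQ+26] then proved that both versions mix in $O(\gamma^{-1}\log d)$ steps, where $\gamma$ is the single-particle spectral gap. The meeting time is therefore not the time scale of the KMP process, and it can be much larger.

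For the whole matrix, the closest work is that of Shou, Iosue, Wang, Galitski and Gorshkov [SIW+26] on random linear optical networks. They prove Wasserstein convergence at a depth of order $d\log d$ times the sum of a mixing time and a meeting time. They also show that one-dimensional brickwork circuits can be compressed, because their matrices are nearly banded.

There are two evident lower bounds for the whole matrix. A single particle must relax, which takes $\Omega(\gamma^{-1})$ steps. The gates must also supply $d^2$ parameters, which takes $\Omega(d^2)$ steps. The KMP theorem of [CLQ+26] suggests the following question: *are these the only obstructions, and if not, which random-walk quantity governs the whole unitary on a general graph?*

We show that there is a further obstruction. Up to polylogarithmic factors, the meeting time is the mixing time of the whole unitary on every graph.

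### 1.1 Main Results

Place particles on two distinct vertices. Whenever an edge is selected, a particle on that edge moves to a uniformly random endpoint. The particles *meet* when the selected edge carries both. Let $T_{\rm meet}$ be the largest expected number of steps until this happens.

**Theorem 1.1** (Informal version of Theorem 6.1). *On every connected $d$-vertex graph with uniformly selected edges, the total variation mixing time of Kac's walk on $\mathrm U(d)$ satisfies*
$$\Omega\big(T_{\rm meet}/\log^{15}d\big)\le T_{\rm mix}\le O\big(T_{\rm meet}\log d\big).$$

For example, subdivide each edge of a cubic expander into a path of length about $\sqrt d$, so that there are $d$ vertices in all. Both evident lower bounds are of order $d^2$, but the mixing time is $d^{5/2}$ up to logarithms.

The bounds of Theorem 1.1 also hold for the time at which the twirling channels approach Haar twirling on all inputs, uniformly in the number of copies (Corollary 6.2). This complements the result of [CLQ+26] for the parallel walk on symmetric inputs.

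Our second result describes the walk before it mixes. Let $N(k)$ be the sum, over ordered pairs of distinct starting vertices, of the probability of meeting within $k$ steps.

**Theorem 1.2** (Informal version of Theorem 5.1). *Fix a sufficiently large constant $A$. Consider circuits of arbitrary two-coordinate gates, with ancillary coordinates allowed, that approximate the $k$-step unitary to accuracy $(dk)^{-A}$. The expected size of the smallest one lies between $N(k)/96-1$ and $O\big((d+N(k))\log^{14}(dk)\big)$.*

The upper bound in Theorem 1.2 drives the lower bound in Theorem 1.1. A general graph offers no band structure, and the following property takes its place.

> **Clustering Metric** (Informal. See Section 5.1)
>
> If few pairs of walkers meet by time $k$, then the graph carries a metric whose unit balls contain few vertices and in which a walker moves slowly. The size of the balls may vary across the graph.

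### 1.2 Proof Overview

**Perturbations evolve as two particles.** We try to reproduce an infinitesimal displacement $H$ of the starting point by adjusting the gates. Each gate absorbs the $2\times2$ block of $H$ on its edge and conjugates the remainder. This is the infinitesimal form of Oliveira's coupling [Oli09]. On a general graph, the mean squared entries of the remainder evolve exactly as two particles that are killed when they meet.

**From absorption to total variation.** Once all pairs are likely to have met, the remainder is tiny. We follow [PS26] in viewing the endpoint as a smooth function of the gates, in the spirit of Malliavin calculus. The remainder has bounded degree in each gate, so its derivatives are tiny as well. One integration by parts then gives the total variation bound, with no second coupling stage.

**Rounding to a metric.** Let $h(i,j)$ be the discounted probability that walkers from $i$ and $j$ meet. We embed vertex $i$ as the row $h(i,\cdot)$. The symmetry of $h$ gives each vertex a radius $s$ at which its ball has at most about $s^2$ points. We join the regions that use different radii along boundaries chosen by the maximal inequality.

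**Compressing the circuit.** We place random checkpoints in space-time and write the unitary as a product of reflections, one for each checkpoint. The mean squared coefficients of a reflection form the hitting distribution of a random walk run backward in time. The metric confines this walk, so each reflection is nearly sparse. A Haar unitary has no short circuit, and the lower bound follows.

### 1.3 Discussion and Future Work

Our bounds determine the mixing time only up to logarithms. We have not optimized the exponent $15$. On the complete graph our upper bound is $O(d^2\log d)$, a logarithm more than the bound of [Jia26] for $\mathrm{SO}(d)$. We leave three questions open.

- Is the mixing time of order $T_{\rm meet}+\gamma^{-1}\log d$ on every graph?
- What governs $r$ columns? A candidate, up to logarithms, is $\gamma^{-1}$ plus the time a walker needs to meet one of $d/r$ others.
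- Does Theorem 1.2 hold at constant accuracy, or without ancillary coordinates?

**Organization.** Section 2 collects standard facts. Section 3 defines the walks and relates them. Section 4 proves convergence in total variation, and Section 5 proves the compression theorem. Section 6 combines the two. The lower bound on complexity is proved in Appendix A.

## 2 Preliminaries

**Basic notation.** The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Hilbert–Schmidt norm. Functions on finite sets are normed by counting measure. The standard basis of $\mathbb C^d$ is $|1\rangle,\dots,|d\rangle$.

The space $\mathfrak u(d)$ of skew-Hermitian matrices has the inner product $\operatorname{Re}\operatorname{Tr}(H^\dagger H')$, and $\mathrm{Ad}_UH=UHU^\dagger$. For an edge $e$ and a vertex $v$, put $e(v)=e$ if $v\in e$, and $e(v)=\{v\}$ otherwise.

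**Probability and analysis.** On $\mathrm U(d)$, total variation distance can be tested against smooth functions with values in $[0,1]$. Our first fact is the one-particle identity that also underlies [SIW+26]. It follows from conservation of norm and symmetry between the two endpoints.

**Fact 2.1.** *Let $g$ act as a Haar-random element of $\mathrm U(2)$ on the coordinates in $e$, and let $\psi\in\mathbb C^d$ be fixed. Then $\mathbb E|(g\psi)_v|^2$ is the average of $|\psi_u|^2$ over $u\in e(v)$. The same holds for $g^\dagger$ and $\bar g$.*

The next fact is the weak-type maximal inequality [Rud87, Theorem 7.4] for the measure $\sum_j\delta_{x_j}$ at level $6m/\sigma$.

**Fact 2.2.** *Let $x_1,\dots,x_m\in\mathbb R$ and $\sigma>0$. The set of $\theta\in[\sigma,2\sigma]$ such that*
$$|\{j:|x_j-\theta|\le\ell\}|\le 12m\ell/\sigma\qquad\text{for all }\ell>0$$
*has Lebesgue measure at least $\sigma/2$.*

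**Fact 2.3.** *Let $\Psi:(\mathbb R/2\pi\mathbb Z)^m\to\mathbb R^m$ have components that are polynomials of degree at most $m$ in the variables $\cos\theta_t,\sin\theta_t$. For uniform $\theta$, a cube $Q$ of side $a$, and $b>0$,*
$$\Pr\big[\Psi(\theta)\in Q,\ |\det\Psi'(\theta)|\ge b\big]\le(2ma)^m/b .$$

Indeed, Bézout's theorem, applied together with the $m$ circle equations, shows that each value has at most $(2m)^m$ preimages with nonzero Jacobian. The area formula then gives the bound.

**Circuit complexity.** A *gate* is a unitary that acts on any two coordinates and fixes the others. For $U\in\mathrm U(d)$, let $\mathcal C_\varepsilon(U)$ be the least number of gates on some $\mathbb C^{d'}$, $d'\ge d$, whose product has its top-left $d\times d$ block within $\varepsilon$ of $U$ in operator norm.

**Fact 2.4.** *Let $0<\varepsilon<1$, and take balls in the operator norm.*

1. *The set $\{U:\mathcal C_\varepsilon(U)\le n\}$ is covered by $(C(d+n)/\varepsilon)^{6n}$ balls of radius $2\varepsilon$.*
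2. *Every ball of radius $\delta$ has Haar measure at most $(C\delta)^{d^2}$.*

For the first claim, we may take $d'=d+2n$ and round each gate to an $(\varepsilon/n)$-net of $\mathrm U(2)$ with $(Cn/\varepsilon)^4$ points. For the second, the exponential map is bi-Lipschitz, with absolute constants, on the ball of radius $1/4$ in $\mathfrak u(d)$. Hence $\mathrm U(d)$ contains at least $(c/\delta)^{d^2}$ disjoint translates of the given ball.

## 3 Kac's Walk and the Meeting Time

### 3.1 The Two Walks on a General Graph

Let $G=(V=[d],E)$ be connected, with $d\ge2$. We allow any probability distribution $(p_e)_{e\in E}$ with all $p_e>0$. The edges $e_1,e_2,\dots$ are independent samples from $p$, unless we say that they are fixed.

**Definition 3.1** (Kac's walk on a graph). Let $g_t$ act as an independent Haar-random element of $\mathrm U(2)$ on the coordinates in $e_t$. Put $U_0=I$ and $U_t=g_tU_{t-1}$. Let $T_{\rm mix}(\varepsilon)$ be the least $k$ for which the law of $U_k$ is within $\varepsilon$ of Haar measure in total variation.

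**Definition 3.2** (Meeting time). At step $t$, a particle at $v$ moves to a uniform element of $e_t(v)$. For two particles started at $i\ne j$, let $\tau_{ij}$ be the first $t$ at which both lie on $e_t$. Put $\tau_{ii}=0$ and
$$T_{\rm meet}=\max_{i,j}\mathbb E\tau_{ij},\qquad N(k)=\sum_{i\ne j}\Pr[\tau_{ij}\le k].$$

Before $\tau_{ij}$, the particles follow the labeled two-particle KMP chain of [CLQ+26]. One particle has the symmetric transition matrix $M$ with $M(i,j)=p_{\{i,j\}}/2$ for $i\neq j$. Let $\gamma$ be its spectral gap.

Define a matrix $K$ on $V\times V$ by
$$I-K=(I-M)\otimes I+I\otimes(I-M).$$
It is symmetric and stochastic, with spectral gap $\gamma$. From $(i,j)$ with $i\ne j$, it enters the diagonal with probability $p_{\{i,j\}}$, and otherwise moves as the two particles do. Thus $\tau_{ij}$ is distributed as the hitting time of the diagonal under $K$.

For uniform $p$, the nonzero off-diagonal entries of $K$ are at least $d^{-2}$. The commute-time identity then gives $T_{\rm meet}\le d^{O(1)}$.

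For a symmetric function $h$ on $V\times V$, with rows $h_i=h(i,\cdot)$, the Dirichlet form is
$$\mathcal E(h)=\langle h,(I-K)h\rangle=\sum_{e=\{i,j\}\in E}p_e\|h_i-h_j\|_2^2 .$$

### 3.2 The Projection Process

In this subsection the edges $e_1,\dots,e_k$ are fixed. Let $P_t$ be the orthogonal projection on $\mathfrak u(d)$ that keeps only the $e_t\times e_t$ block. For $a=(a_1,\dots,a_k)$ with $a_t$ in the range of $P_t$, let $\partial_a$ denote the derivative at $s=0$ along $g_t\mapsto g_t\exp(sa_t)$. Then
$$U_k^{-1}\partial_aU_k=Ja,\qquad\text{where}\quad Ja=\sum_{t=1}^k\mathrm{Ad}_{U_{t-1}}^{-1}a_t .$$

Define orthogonal projections $Q_t=\mathrm{Ad}_{U_{t-1}}^{-1}P_t\,\mathrm{Ad}_{U_{t-1}}$, and set
$$\Pi_t=(I-Q_t)\cdots(I-Q_1),\qquad \Pi=\Pi_k,\qquad Y(H)_t=P_t\,\mathrm{Ad}_{U_{t-1}}\Pi_{t-1}H,$$
with $\Pi_0=I$. Here $Y(H)$ is the adjustment of the gates, and $\Pi H$ is the part of $H$ that it fails to absorb.

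**Lemma 3.3.** *For every fixed $H\in\mathfrak u(d)$, we have $JY(H)=(I-\Pi)H$ and $\|Y(H)\|_2\le\|H\|_2$. Moreover, $\mathbb E[\partial_{Y(H)}\phi]=0$ for every smooth function $\phi$ of the gates.*

*Proof.* The $t$-th term of $JY(H)$ is $Q_t\Pi_{t-1}H=\Pi_{t-1}H-\Pi_tH$. Its squared norm is
$$\|Y(H)_t\|_2^2=\|\Pi_{t-1}H\|_2^2-\|\Pi_tH\|_2^2 .$$
Both expressions telescope. Finally, $Y(H)_t$ does not depend on $g_t$. Conditional on the other gates, the corresponding derivative has mean zero by invariance of Haar measure. ∎

**Lemma 3.4.** *We have*
$$\mathbb E\|\Pi\|_2^2=\sum_{i\ne j}\Pr[\tau_{ij}>k]+|V\setminus(e_1\cup\dots\cup e_k)| .$$

*Proof.* By induction on $k$,
$$\mathrm{Ad}_{U_k}\Pi=\mathrm{Ad}_{g_k}(I-P_k)\cdots\mathrm{Ad}_{g_1}(I-P_1).\tag{1}$$
Complexification preserves the Hilbert–Schmidt norm. We may therefore compute $\|\Pi\|_2^2$ by applying the right-hand side to all the matrix units $|i\rangle\langle j|$.

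Let $H'=\mathrm{Ad}_{g_t}(I-P_t)H$ for a fixed complex matrix $H$. If $u,v\in e_t$, then $H'_{uv}=0$. Otherwise at most one index lies on $e_t$, and Fact 2.1 shows that $\mathbb E|H'_{uv}|^2$ is the average of $|H_{u'v'}|^2$ over $e_t(u)\times e_t(v)$. This is the evolution of the law of two particles that are killed when both lie on the selected edge.

Hence $|i\rangle\langle j|$ contributes $\Pr[\tau_{ij}>k]$ when $i\ne j$. The unit $|i\rangle\langle i|$ contributes $1$ if $i$ is never selected, and $0$ otherwise. ∎

## 4 Convergence in Total Variation

**Theorem 4.1.** *For every $k\ge1$, with random or fixed edges,*
$$\|\mathrm{Law}(U_k)-\mathrm{Haar}\|_{\rm TV}\lesssim d^{5/2}\Big(k\sum_{i\ne j}\Pr[\tau_{ij}>k]\Big)^{1/2}.$$

*Proof.* By convexity and Jensen's inequality, it suffices to treat fixed edges. Let $\eta=\mathbb E\|\Pi\|_2^2$. A particle on a vertex that is never selected meets no other particle. Lemma 3.4 therefore gives $\eta\le2\sum_{i\ne j}\Pr[\tau_{ij}>k]$.

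**Bounding the derivative of $\Pi$.** By (1), each matrix entry of $\Pi$ is a polynomial of degree at most four in the real and imaginary parts of any one gate. Such polynomials form a fixed finite-dimensional space of functions on $\mathrm U(2)$. On that space, $\int\|\nabla\phi\|_2^2\le C\int\phi^2$. Summing over the entries and the gates gives
$$\mathbb E\|\nabla\Pi\|_2^2\lesssim k\eta .\tag{2}$$

**Integrating by parts.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put
$$\chi=\chi_0(\|\Pi\|_2^2),\qquad F=\chi\cdot(I-\Pi)^{-1},$$
with $F=0$ where $\chi=0$. On the support of $\chi$ we have $\|\Pi\|_2\le1/2$. Thus $F$ is smooth and $\|\partial_aF\|\lesssim\|\partial_a\Pi\|_2$.

Let $f:\mathrm U(d)\to[0,1]$ be smooth. For $H\in\mathfrak u(d)$, write $f_H(U)=\frac{\mathrm d}{\mathrm ds}f(U\exp(sH))|_{s=0}$. Let $b$ range over an orthonormal basis of $\mathfrak u(d)$. By Lemma 3.3, $J$ maps $\sum_b\langle b,FH\rangle Y(b)$ to $\chi H$. The last claim of that lemma then gives
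$$\mathbb E[\chi f_H(U_k)]=\sum_b\mathbb E\big[\langle b,FH\rangle\,\partial_{Y(b)}f(U_k)\big]=-\sum_b\mathbb E\big[f(U_k)\,\langle b,(\partial_{Y(b)}F)H\rangle\big].$$
There are $d^2$ terms, and $\|Y(b)\|_2\le1$. By (2),
$$|\mathbb E[\chi f_H(U_k)]|\lesssim d^2\sqrt{k\eta}\,\|H\|_2 .$$

**Averaging over translations.** Every $W\in\mathrm U(d)$ equals $\exp H$ for some $H$ with $\|H\|_2\le\pi\sqrt d$. Apply the last bound to $U\mapsto f(U\exp(sH))$ and integrate over $s\in[0,1]$. We obtain
$$|\mathbb E[\chi f(U_kW)]-\mathbb E[\chi f(U_k)]|\lesssim d^{5/2}\sqrt{k\eta}.$$
Averaging over Haar-random $W$ turns the first term into $\mathbb E\chi\cdot\int f$. By Markov's inequality, $\mathbb E(1-\chi)\le\sqrt{8\eta}$. Hence $|\mathbb Ef(U_k)-\int f|\lesssim d^{5/2}\sqrt{k\eta}$. ∎

## 5 Circuit Complexity of Kac's Walk

**Theorem 5.1.** *There is an absolute constant $A$ such that the following hold for every $k\ge1$.*

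1. *With random edges and $0<\varepsilon\le1/2$,*
$$\mathbb E\,\mathcal C_\varepsilon(U_k)\lesssim(d+N(k))\log^{14}(dk/\varepsilon).$$
2. *With random or fixed edges and $0<\varepsilon\le(dk)^{-A}$,*
$$\mathbb E\,\mathcal C_\varepsilon(U_k)\ge N(k)/96-1.$$

This section proves the first claim. We construct a metric in Section 5.1 and use it to compress the circuit in Section 5.2.

### 5.1 From Test Functions to Clustering Metrics

A *test function* is a symmetric $h:V\times V\to[0,1]$ that equals $1$ on the diagonal.

**Definition 5.2** (Clustering metric). A clustering metric consists of a function $w:V\to(0,\infty)$ and a pseudometric $\rho$ on $V$, with the value $\infty$ allowed, such that for all $i,j$,
$$|\log w(i)-\log w(j)|\le\rho(i,j),\qquad |\{v:\rho(i,v)\le1\}|\le w(i).$$
In particular, $w\ge1$. Its energy is
$$\mathcal E(w,\rho)=\sum_{e=\{i,j\}\in E}p_e\,(w(i)+w(j))\min\{1,\rho(i,j)\}^2 .$$

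Throughout this subsection, $L=3+\log_2d$.

**Proposition 5.3.** *For every test function $h$ there is a clustering metric with*
$$\sum_iw(i)\lesssim L^6\|h\|_2^2,\qquad\mathcal E(w,\rho)\lesssim L^9\,\mathcal E(h).$$

Fix $h$. Put $D(i,j)=\|h_i-h_j\|_2$, and let $B(i,s)$ be the closed ball for $D$. We first find a good radius at each vertex.

**Lemma 5.4.** *For each $i$ there is a power of two $s\in[1/4,\|h_i\|_2]$ such that $|B(i,s)|\le16L^2s^2$.*

*Proof.* Let $n(s)=|B(i,s)|$, and let $m(s)$ be the average of $h_i$ over $B(i,s)$. Let $a$ be the average of $h$ over $B(i,s)\times B(i,2s)$.

Every row indexed by $B(i,s)$ is within $s$ of $h_i$. By Cauchy–Schwarz, $|a-m(2s)|\le s/\sqrt{n(2s)}$. Since $h$ is symmetric, we may instead use the rows indexed by $B(i,2s)$, which gives $|a-m(s)|\le2s/\sqrt{n(s)}$. Hence
$$m(s)-m(2s)\le3s/\sqrt{n(s)} .$$

For $j\in B(i,1/4)$ we have $h(i,j)\ge h(j,j)-1/4$, so $m(1/4)\ge3/4$. For the largest power of two $s\le\|h_i\|_2$, Cauchy–Schwarz gives $m(s)\le2s/\sqrt{n(s)}$. Telescoping over the powers of two in $[1/4,\|h_i\|_2]$ yields
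$$\frac34\le\sum_s\frac{3s}{\sqrt{n(s)}} .$$
Since $1\le\|h_i\|_2\le\sqrt d$, there are at most $L$ terms. One of them has $s/\sqrt{n(s)}\ge1/(4L)$. ∎

Let $\mathcal S$ be the set of numbers $s/(10L)$, with $s$ a power of two in $[1/4,\sqrt d]$. Then $|\mathcal S|\le L$. By Lemma 5.4, the sets
$$V_\sigma=\{i:\ \|h_i\|_2\ge10L\sigma,\ |B(i,10L\sigma)|\le1600L^4\sigma^2\},\qquad\sigma\in\mathcal S,$$
cover $V$. Nearby vertices may have very different good radii. The next lemma surrounds each $V_\sigma$ by a boundary near which there are few vertices and little energy.

**Lemma 5.5.** *For each $\sigma\in\mathcal S$ there is a function $u_\sigma:V\to[-\sigma,\sigma]\setminus\{0\}$ that is $1$-Lipschitz for $D$, equals $\sigma$ on $V_\sigma$, and has the following properties.*

1. *If $u_\sigma(i)>0$, then $\|h_i\|_2\ge\sigma$ and $|B(i,\sigma)|\lesssim L^4\sigma^2$.*
2. *For all $i$ and $0<\ell<\sigma$, we have $|\{j\in B(i,\sigma):|u_\sigma(j)|\le\ell\}|\lesssim L^5\sigma\ell$.*
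3. *We have $\sum_ep_eb_\sigma(e)\lesssim L^2\mathcal E(h)$, where*
$$b_\sigma(\{i,j\})=\frac{\sigma D(i,j)^2}{\max\{|u_\sigma(i)|,|u_\sigma(j)|\}} .$$

*Proof.* If $V_\sigma$ is empty, take $u_\sigma=-\sigma$. Otherwise we partition $V_\sigma$ into clusters by the ball-growing method of Linial and Saks [LS93].

**Forming the clusters.** At the start of a round, let $X$ be the set of unclustered points of $V_\sigma$. While $X$ is nonempty, choose $x\in X$ and the least integer $m\ge0$ such that
$$|B(x,8\sigma(m+1))\cap X|\le2\,|B(x,8\sigma m)\cap X| .$$
Necessarily $m\le\log_2d$. Declare $B(x,8\sigma m)\cap X$ a cluster, and delete $B(x,8\sigma(m+1))$ from $X$.

Each round clusters at least half of the remaining points, so there are at most $L$ rounds. Clusters from the same round are more than $8\sigma$ apart. Thus at most $L$ clusters come within $4\sigma$ of any vertex.

For a cluster $S$ with center $x$, the set $S^+=\{j:D(j,S)\le3\sigma\}$ lies in $B(x,10L\sigma)$. Hence $|S^+|\lesssim L^4\sigma^2$.

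**Choosing the boundaries.** Apply Fact 2.2 to the numbers $D(j,S)$, $j\in S^+$. Choose $\theta_S$ uniformly from the resulting subset of $[\sigma,2\sigma]$. Its density is at most $2/\sigma$. The inequality in that fact also forces $|\theta_S-D(j,S)|\ge\sigma/(12d)$ for all $j\in S^+$.

Let $u_\sigma(j)$ be $\max_S(\theta_S-D(j,S))$, truncated to $[-\sigma,\sigma]$. This function is $1$-Lipschitz, never vanishes, and equals $\sigma$ on $V_\sigma$.

**Verifying the properties.** If $u_\sigma(i)>0$, then $i$ is within $2\sigma$ of a cluster $S$. So $B(i,\sigma)\subseteq S^+$ and $\|h_i\|_2\ge10L\sigma-2\sigma\ge\sigma$. This is the first property.

If $|u_\sigma(j)|<\sigma$, then $u_\sigma(j)=\theta_S-D(j,S)$ for some $S$ with $j\in S^+$. As $j$ ranges over $B(i,\sigma)$, at most $L$ clusters arise in this way. Each accounts for at most $12|S^+|\ell/\sigma$ vertices with $|u_\sigma(j)|\le\ell$. This is the second property.

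The same observation shows that, for each $j$,
$$\mathbb E\frac{\sigma}{|u_\sigma(j)|}\le1+L\cdot\frac2\sigma\cdot2\int_{\sigma/(12d)}^{\sigma}\frac\sigma x\,\mathrm dx\lesssim L^2 .$$
So the third property holds in expectation. Fix thresholds for which it holds. ∎

*Proof of Proposition 5.3.* Let $\sigma(i)$ be the largest $\sigma\in\mathcal S$ with $u_\sigma(i)>0$. It exists because the sets $V_\sigma$ cover $V$. Define
$$w_0(i)=\min_{\sigma\in\mathcal S,\ \sigma\ge\sigma(i)}\sigma|u_\sigma(i)| .$$
Then $0<w_0(i)\le\sigma(i)^2\le\|h_i\|_2^2$. Put $\rho(i,j)=\infty$ if $\sigma(i)\ne\sigma(j)$, and otherwise
$$\rho(i,j)=\frac{D(i,j)}{\sigma(i)}+\Big|\log\frac{w_0(i)}{w_0(j)}\Big| .$$
Take $w=C_0L^6w_0$ for a large absolute constant $C_0$. The bounds on $|\log w(i)-\log w(j)|$ and on $\sum_iw(i)$ are immediate.

**Bounding the unit balls.** Fix $i$ and put $m=3w_0(i)$. If $\rho(i,j)\le1$, then $\sigma(j)=\sigma(i)$, $j\in B(i,\sigma(i))$ and $w_0(j)\le m$.

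If $m\ge\sigma(i)^2$, there are $O(L^4m)$ such $j$ by Lemma 5.5(1). Otherwise, each such $j$ has a scale $\sigma\ge\sigma(i)$ with $j\in B(i,\sigma)$ and $|u_\sigma(j)|\le m/\sigma<\sigma$. By Lemma 5.5(2), each scale accounts for $O(L^5m)$ vertices. In both cases the total is at most $w(i)$ once $C_0$ is large enough.

**Bounding the energy.** Fix an edge $e=\{i,j\}$ and write $\delta=D(i,j)$. We claim that some $\sigma\in\mathcal S$ satisfies
$$(w_0(i)+w_0(j))\min\{1,\rho(i,j)\}^2\lesssim b_\sigma(e).\tag{3}$$

Suppose first that the scales differ, say $\sigma:=\sigma(i)>\sigma(j)$. Then $u_\sigma(i)>0>u_\sigma(j)$, so $|u_\sigma(i)|+|u_\sigma(j)|\le\delta$. Therefore $w_0(i)+w_0(j)\le\sigma\delta\le b_\sigma(e)$.

Now suppose that $\sigma(i)=\sigma(j)$, with $w_0(i)\le w_0(j)$. Choose $\sigma\ge\sigma(i)$ with $w_0(i)=\sigma|u_\sigma(i)|$, and put $\bar w=\sigma|u_\sigma(j)|\ge w_0(j)$. For the first term of $\rho$,
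$$w_0(j)\,\delta^2/\sigma(j)^2\le\delta^2\le b_\sigma(e).$$
For the second, use $\min\{1,\log x\}\le2(1-1/x)$ for $x\ge1$ to get
$$w_0(j)\min\Big\{1,\log\frac{w_0(j)}{w_0(i)}\Big\}^2\le\frac{4(\bar w-w_0(i))^2}{\bar w}\le\frac{4\sigma^2\delta^2}{\bar w}=4b_\sigma(e).$$
This proves (3). Summing over edges and scales with Lemma 5.5(3) gives $\mathcal E(w,\rho)\lesssim L^6\cdot L\cdot L^2\,\mathcal E(h)$. ∎

### 5.2 Compression by Random Checkpoints

**Proposition 5.6.** *For every clustering metric $(w,\rho)$, every $k\ge1$ and every $0<\varepsilon\le1/2$,*
$$\mathbb E\,\mathcal C_\varepsilon(U_k)\lesssim\Big(\sum_iw(i)+k\,\mathcal E(w,\rho)\Big)\log^5(dk/\varepsilon).$$

*Proof.* Let $\alpha=C_1\log(dk/\varepsilon)$ for a large absolute constant $C_1$. Put $r=1/(1+\log d)$ and $\beta=\alpha/r\lesssim\alpha^2$. Let $\Gamma(j)=\{v:\rho(j,v)\le r\}$, so that $|\Gamma(j)|\le w(j)$.

**Choosing the rates.** For $e=\{i,j\}$, set $q_e=\tanh^2(\beta\rho(i,j)/2)$, which is $1$ if $\rho(i,j)=\infty$. Define
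$$\kappa(v)=\sum_{e\ni v}p_eq_e,\qquad\mu(j)=\min\Big\{1,\ \frac1k+\sum_v\mathrm e^{-\rho(j,v)/r}\,\frac{\kappa(v)}{w(v)}\Big\}.$$
For $v\in\Gamma(j)$, both $\mu(v)/\mu(j)$ and $w(v)/w(j)$ lie in $[1/\mathrm e,\mathrm e]$. Consequently,
$$\sum_{v\in\Gamma(j)}(\kappa(v)+\mu(v))\lesssim w(j)\mu(j).\tag{4}$$
For the terms $\kappa(v)$, this follows from the definition of $\mu(j)$ when $\mu(j)<1$, and from $\kappa\le1$ when $\mu(j)=1$.

Since $q_e\le\beta^2\min\{1,\rho(i,j)\}^2$, we have $\sum_v\kappa(v)w(v)\le\beta^2\mathcal E(w,\rho)$. Also,
$$\sum_j\mathrm e^{-\rho(j,v)/r}\frac{w(j)}{w(v)}\le\sum_jd^{-\rho(j,v)}\le w(v)+1\le2w(v).$$
Together these give
$$\sum_j(\kappa(j)+\mu(j))\,w(j)\le\frac1k\sum_jw(j)+3\beta^2\mathcal E(w,\rho).\tag{5}$$

**Placing the checkpoints.** Let $Z_0=Z_k=V$. For $0<t<k$, form $Z_t\subseteq V$ with fresh randomness, as follows.

1. *Mark* the edge $e_t$ with probability $q_{e_t}$. If it is marked, put both endpoints in $Z_t$.
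2. For each vertex $v$, toss an independent coin that puts $v$ in $Z_t$ with probability $\mu(v)$.

A *checkpoint* is a pair $(v,t)$ with $v\in Z_t$. The pairs $(e_t,Z_t)$ are independent over time. They are also independent of the $\mathrm U(2)$ blocks of the gates.

**An exact circuit.** Number the checkpoints $1,\dots,n$, first by time and then by vertex. For $y=(i,t)$, put $\xi_y=U_t^\dagger|i\rangle$. The vectors $\xi_y$ belonging to one time are orthonormal.

Let $f_1,\dots,f_n$ be the standard basis of $\mathbb C^n$, and let $S_d:\mathbb C^d\to\mathbb C^n$ be the inclusion of the first $d$ coordinates. For $y>d$, define
$$a_y=S_{y-1}\xi_y,\qquad W_y=I-(a_y-f_y)(a_y-f_y)^\dagger,\qquad S_y=W_yS_{y-1}.$$
By induction, $S_{y-1}$ is an isometry with range in the span of $f_1,\dots,f_{y-1}$. So $a_y$ is a unit vector orthogonal to $f_y$, and $W_y$ is the reflection that exchanges them. It follows that $S_y=S_{y-1}(I-\xi_y\xi_y^\dagger)+f_y\xi_y^\dagger$. Hence, for $x\le y$,
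$$f_x^\dagger S_y=\xi_x^\dagger(I-\xi_{x+1}\xi_{x+1}^\dagger)\cdots(I-\xi_y\xi_y^\dagger).\tag{6}$$

For $x=(i,k)$, this gives $f_x^\dagger S_n=\langle i|U_k$. Thus $W_n\cdots W_{d+1}$, followed by $d$ swaps of coordinates, has $U_k$ as its top-left block.

**The backward walk.** Given the edges and checkpoints, define a walk on space-time. At $(v,s)$ it stops if $v\in Z_s$. Otherwise it moves to $(v',s-1)$, with $v'$ uniform in $e_s(v)$.

Let $\Delta_s$ be the coordinate projection onto $V\setminus Z_s$. For checkpoints $x=(v,s)$ and $y=(i,t)$ with $s<t$, equation (6) gives
$$a_y(x)=\langle v|\,g_{s+1}^\dagger\Delta_{s+1}\,g_{s+2}^\dagger\cdots\Delta_{t-1}\,g_t^\dagger\,|i\rangle .$$
The other coordinates of $a_y$ vanish. Now average over the $\mathrm U(2)$ blocks only. By Fact 2.1, $\mathbb E|a_y(x)|^2$ is the probability that the backward walk stops at $x$, when started at $(j,t-1)$ with $j$ uniform in $e_t(i)$.

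**Confining the backward walk.** For $0\le s<k$, define the window
$$\mathcal W(j,s)=\{(v,s'):\ v\in\Gamma(j),\ s-3\alpha/\mu(j)\le s'\le s\}.$$
We claim that, averaging also over the edges and checkpoints,
$$\Pr[\text{the walk from }(j,s)\text{ stops outside }\mathcal W(j,s)]\le7dk\,\mathrm e^{-\alpha}.\tag{7}$$

While the walk is in $\Gamma(j)$, the coins stop it at each positive time with probability at least $\mu(j)/\mathrm e$. It always stops by time $0$. So it stays in $\Gamma(j)$ and outlives the window with probability at most $\mathrm e^{-\alpha}$.

To bound the probability of leaving $\Gamma(j)$, ignore the coins and kill the walk only on marked edges. This gives a symmetric substochastic kernel $R$. Each edge $e=\{v,v'\}$ contributes $p_e(1-q_e)/2$ to both $R(v,v')$ and $R(v,v)$. Each edge not containing $v$ contributes $p_e$ to $R(v,v)$.

The kernel never crosses an edge of infinite length, so we restrict it to the vertices at finite distance from $j$. Since $(1-\tanh^2x)(1+\cosh2x)/2=1$,
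$$\sum_{v'}R(v,v')\cosh(\beta\rho(v,v'))\le1 .\tag{8}$$

We now use Agmon's method of exponential weights [Agm82]. Put $z=k/(k+1)$ and
$$\mathcal G(v)=\sum_{m\ge0}z^mR^m(j,v),\qquad\zeta(v)=\beta\rho(j,v),\qquad\phi=\mathrm e^{\zeta}\mathcal G .$$
Take the inner product of $(I-zR)\mathcal G=\mathbf 1_{\{j\}}$ with $\mathrm e^{2\zeta}\mathcal G$. By the symmetry of $R$,
$$\phi(j)=\|\phi\|_2^2-z\sum_{v,v'}R(v,v')\,\phi(v)\phi(v')\cosh(\zeta(v)-\zeta(v')).$$
By (8) and $2\phi(v)\phi(v')\le\phi(v)^2+\phi(v')^2$, the right-hand side is at least $(1-z)\|\phi\|_2^2$. Hence $\|\phi\|_2\le k+1$.

It follows that $\mathcal G(v)\le(k+1)\mathrm e^{-\alpha}$ for $v\notin\Gamma(j)$. Since $z^m\ge1/\mathrm e$ for $m\le k$, the walk leaves $\Gamma(j)$ with probability at most $\mathrm e\,d(k+1)\mathrm e^{-\alpha}$. This proves (7).

**Truncating the circuit.** For a checkpoint $y=(i,t)$ with $t\ge1$, let $\mathcal P_y$ be the set of checkpoints in $\bigcup_{j\in e_t(i)}\mathcal W(j,t-1)$. Let $\delta_y$ be the norm of the part of $a_y$ outside $\mathcal P_y$.

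Let $\tilde a_y$ be the normalized restriction of $a_y$ to $\mathcal P_y$, or $f_1$ if that restriction is zero. Then $\|\tilde a_y-a_y\|_2\le2\delta_y$. The reflection $\widetilde W_y$ that exchanges $\tilde a_y$ and $f_y$ therefore satisfies $\|\widetilde W_y-W_y\|\le6\delta_y$. All the factors are unitary, so replacing every $W_y$ by $\widetilde W_y$ causes an error of at most $6\sum_y\delta_y$.

The pair $(e_t,Z_t)$ is independent of earlier times, and there are $dk$ possible checkpoints at positive times. By (7) and Jensen's inequality,
$$\mathbb E\sum_y\delta_y\le dk\,(7dk\,\mathrm e^{-\alpha})^{1/2}.$$
For large $C_1$, the error exceeds $\varepsilon$ with probability at most $1/k$. On that event we use the original $k$ gates, at an expected cost of at most $1$.

**Counting the gates.** A reflection in a vector with $m$ nonzero coordinates needs at most $2m$ gates: rotate the vector onto a coordinate axis, change a sign, and rotate back. The truncated circuit thus has at most $d+2\sum_{y>d}(|\mathcal P_y|+2)$ gates.

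The window $\mathcal W(j,s)$ contains at most $w(j)$ checkpoints at time $0$. By (4), it contains $O(\alpha w(j))$ checkpoints in expectation altogether. By independence over time, the expected number of gates is $O(\alpha\sum_{t=1}^kc_t)$, where
$$c_t=\mathbb E\sum_{i\in Z_t}\sum_{j\in e_t(i)}w(j).$$
We have $c_k\le2\sum_iw(i)$. For $t<k$, separating marks from coins gives
$$c_t\le2\sum_i\kappa(i)w(i)+\sum_i\mu(i)\Big(w(i)+\sum_{j:\{i,j\}\in E}p_{\{i,j\}}w(j)\Big).$$
In the last sum, a neighbor with $\rho(i,j)\le1$ has $w(j)\le\mathrm e\,w(i)$. The other neighbors contribute at most $\mathcal E(w,\rho)$ in total, because $\mu\le1$. By (5),
$$\sum_{t=1}^kc_t\lesssim\sum_iw(i)+k\beta^2\mathcal E(w,\rho).$$
Since $\alpha\beta^2\lesssim\alpha^5$, the proposition follows. ∎

### 5.3 Complexity and the Number of Meetings

Propositions 5.3 and 5.6 show that every test function $h$ satisfies
$$\mathbb E\,\mathcal C_\varepsilon(U_k)\lesssim\big(\|h\|_2^2+k\,\mathcal E(h)\big)\log^{14}(dk/\varepsilon).\tag{9}$$

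*Proof of Theorem 5.1(1).* Take $h(i,j)=\mathbb Ez^{\tau_{ij}}$ with $z=k/(k+1)$. Off the diagonal, $h=zKh$. Hence $h+k(I-K)h$ is supported on the diagonal, where $h=1$. Its inner products with $h$ and with the constant $1$ therefore agree, which gives
$$\|h\|_2^2+k\,\mathcal E(h)=\sum_{i,j}h(i,j).$$
Counting measure is invariant for $K$, so for every integer $m\ge0$,
$$\sum_{i,j}\Pr[mk\le\tau_{ij}\le(m+1)k]\le d+N(k).$$
Since $z^k\le1/2$, we get $\sum_{i,j}h(i,j)\le2(d+N(k))$. Now apply (9). ∎

## 6 Mixing Time of Kac's Walk

### 6.1 Comparison with the Meeting Time

**Theorem 6.1.** *Let $G$ be a connected graph on $d\ge2$ vertices, with any positive edge probabilities, and put $\Lambda=\log(dT_{\rm meet})$. Then, for all $\varepsilon\in(0,1)$,*
$$T_{\rm mix}(1/4)\gtrsim\frac{T_{\rm meet}}{\Lambda^{15}},\qquad T_{\rm mix}(\varepsilon)\lesssim T_{\rm meet}\big(\Lambda+\log(1/\varepsilon)\big).$$
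*For uniformly selected edges, $\Lambda=O(\log d)$.*

*Proof.* The last claim was noted in Section 3.1. Markov's inequality and the Markov property give $\Pr[\tau_{ij}>m\lceil2T_{\rm meet}\rceil]\le2^{-m}$. The upper bound then follows from Theorem 4.1.

For the lower bound, we assume only that the law of $U_k$ is within $1/4$ of Haar measure on events that are invariant under a global phase. This forces $k\ge1$. We show that $k\gtrsim T_{\rm meet}/\Lambda^{15}$.

**One particle has relaxed.** For $S\subseteq V$, the function $U\mapsto\sum_{v\in S}|U_{vi}|^2$ is phase-invariant and takes values in $[0,1]$. Its mean at $U_k$ is $M^k(i,S)$ by Fact 2.1, and its Haar mean is $|S|/d$. So every row of $M^k$ is within $1/4$ of uniform.

Evaluate an eigenvector for the eigenvalue $1-\gamma$ at a point where its modulus is largest. This gives $(1-\gamma)^k\le1/2$, and hence
$$\gamma\ge1/(2k).\tag{10}$$

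**The circuit is complex.** Put $\varepsilon_0=c_0/d^2$ for a small absolute constant $c_0$. Let $\mathcal A$ be the set of $U$ such that $\mathcal C_{\varepsilon_0}(\omega U)\le d^2/100$ for some phase $\omega$.

By Fact 2.4(1) and a net of phases, $\mathcal A$ is covered by $7\varepsilon_0^{-1-0.12d^2}\le7\varepsilon_0^{-d^2/2}$ balls of radius $3\varepsilon_0$. By Fact 2.4(2), its Haar measure is at most $1/4$ when $c_0$ is small enough. Thus $\Pr[U_k\in\mathcal A]\le1/2$, and $\mathbb E\,\mathcal C_{\varepsilon_0}(U_k)\ge d^2/200$. By (9), every test function satisfies
$$d^2\lesssim\big(\|h\|_2^2+k\,\mathcal E(h)\big)\log^{14}(dk).\tag{11}$$

**The walkers meet quickly.** Let $1-\lambda$ be the largest eigenvalue of the restriction of $K$ to off-diagonal pairs. This restriction is symmetric with nonnegative entries, so $\Pr[\tau_{ij}>t]\le d(1-\lambda)^t$. Hence $T_{\rm meet}\lesssim\lambda^{-1}\log d$.

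If $\lambda\ge\gamma/2$, then $\lambda^{-1}\le4k$ by (10). Suppose instead that $\lambda<\gamma/2$. Choose a nonnegative eigenvector $f$ for $1-\lambda$, and symmetrize it in its two arguments. Extend it by zero to the diagonal, and normalize its average over $V\times V$ to be $1$. The Poincaré inequality gives
$$\gamma\|f-1\|_2^2\le\mathcal E(f)=\lambda\|f\|_2^2=\lambda\big(d^2+\|f-1\|_2^2\big).$$
In particular, $\|f\|_2^2\le2d^2$. The test function $h=\max\{1-f,0\}$ therefore satisfies
$$\mathcal E(h)\le2\lambda d^2,\qquad\|h\|_2^2\le2\lambda d^2/\gamma\le4k\lambda d^2 .$$
By (11), $\lambda^{-1}\lesssim k\log^{14}(dk)$.

In both cases, $T_{\rm meet}\lesssim k\log^{15}(dk)$. If $k\le T_{\rm meet}$, then $\log(dk)\le\Lambda$ and the lower bound follows. If $k>T_{\rm meet}$, it is immediate. ∎

### 6.2 Twirling Channels and Examples

Let $\Phi^{n,k}(X)=\mathbb E[U_k^{\otimes n}X(U_k^\dagger)^{\otimes n}]$, and let $\Phi^n_{\rm Haar}$ be the corresponding Haar average. Let $T_{\rm twirl}$ be the least $k$ such that $\frac12\|\Phi^{n,k}-\Phi^n_{\rm Haar}\|_\diamond\le\frac14$ for every $n$, where $\|\cdot\|_\diamond$ is the diamond norm.

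**Corollary 6.2.** *Under the assumptions of Theorem 6.1,*
$$T_{\rm meet}/\Lambda^{15}\lesssim T_{\rm twirl}\lesssim T_{\rm meet}\,\Lambda .$$

*Proof.* By convexity, $T_{\rm twirl}\le T_{\rm mix}(1/4)$.

Conversely, let $k=T_{\rm twirl}$, and let $f:\mathrm U(d)\to[0,1]$ be continuous and phase-invariant. Apply $U$ to halves of $n$ maximally entangled states. State tomography yields an estimate $\widehat U$ that converges in probability to $U$, up to phase, as $n\to\infty$. The test that accepts with probability $f(\widehat U)$ shows in the limit that $|\mathbb Ef(U_k)-\int f|\le1/4$.

Thus the two laws are within $1/4$ in total variation modulo phases. This is all that the lower bound of Theorem 6.1 used. ∎

**Remark 6.3** (Subdivided expanders). Replace each edge of a cubic expander by a path of length $\ell$. Let $d$ be the resulting number of vertices, with $d/\ell$ large, and select edges uniformly. The Poincaré inequalities for the expander and for the paths give $\gamma^{-1}\asymp d\ell^2$.

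Let $f(i,j)=\min\{1,\operatorname{dist}(i,j)/\ell\}$. This function vanishes on the diagonal, with $\mathcal E(f)\lesssim1/\ell$ and $\|f\|_2^2\gtrsim d^2$. Hence $T_{\rm meet}\ge\lambda^{-1}\gtrsim d^2\ell$.

Conversely, the meeting time is at most a constant times the largest single-particle hitting time [Ald91]. That hitting time is $O(d^2\ell)$ steps, because all effective resistances are $O(\ell)$. So $T_{\rm mix}(1/4)$ is $d^2\ell$ up to logarithms. Taking $\ell\asymp\sqrt d$ gives the example of Section 1.1.

**Remark 6.4** (Brickwork circuits). Consider the one-dimensional brickwork circuit of depth $m\le d^2$. Particles move diffusively and cannot exchange order without meeting, so $\Omega(d\sqrt m)$ pairs meet in expectation. Theorem 5.1(2) applies to fixed edges and gives expected complexity $\Omega(d\sqrt m)$ for large $d$, at sufficiently small inverse-polynomial accuracy. Shou et al. [SIW+26, Theorem 1.5] construct approximations with $O(d\sqrt{m\log m})$ gates and ask for a diffusive lower bound. This provides one in that range of accuracy.

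## A Lower Bound on the Circuit Complexity

Haferkamp et al. [HFK+22] bound the exact complexity of random qubit circuits by the rank of a Jacobian. We use a quantitative form of this idea, in which the projection process supplies the singular values.

*Proof of Theorem 5.1(2).* By averaging, it suffices to treat fixed edges.

**Many singular values are large.** Put $Z=\operatorname{Tr}(I-\Pi^{\mathsf T}\Pi)=d^2-\|\Pi\|_2^2$. By Lemma 3.4, $\mathbb EZ\ge N(k)$.

The eigenvalues of $I-\Pi^{\mathsf T}\Pi$ lie in $[0,1]$, so at least $Z-1$ of them are at least $d^{-2}$. For $H$ in the span of the corresponding eigenvectors, Lemma 3.3 gives
$$\|JY(H)\|_2\ge\|H\|_2-\|\Pi H\|_2\ge\frac{\|H\|_2}{2d^2}\ge\frac{\|Y(H)\|_2}{2d^2}.$$
Thus $Y$ is injective on this span, and $J$ has at least $Z-1$ singular values of size at least $1/(2d^2)$.

Let $X_0,\dots,X_3$ be the Pauli matrices, including the identity. Define $J_\nu:\mathbb R^k\to\mathfrak u(d)$ by $J_\nu\theta=J((\mathrm i\theta_tX_\nu)_t)$, where the $t$-th block is placed on $e_t$. Then $JJ^{\mathsf T}=\frac12\sum_\nu J_\nu J_\nu^{\mathsf T}$.

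Let $m_*\le d^2$ be the maximum over $\nu$ of the number of singular values of $J_\nu$ that are at least $1/(3d^2)$. On a subspace of codimension at most $4m_*$, the Rayleigh quotient of $JJ^{\mathsf T}$ is at most $2/(9d^4)<1/(4d^4)$. Hence
$$4m_*\ge Z-1 .$$

**A small-ball estimate.** We claim that, for $1\le m\le d^2$, any fixed matrix $W$ and any $\delta>0$,
$$\Pr[m_*\ge m,\ \|U_k-W\|\le\delta]\le(Cd^8k^2\delta)^m .\tag{12}$$

Differentiate the $2d^2$ real coordinates of $U_k$ in the direction $\mathrm iX_\nu$ at each of the $k$ gates. The resulting matrix has the same nonzero singular values as $J_\nu$. It has at most $(2d^2k)^m$ minors of order $m$. If $m_*\ge m$, the Cauchy–Binet formula shows that, for some $\nu$, one of these minors has absolute value at least $(6d^4k)^{-m}$.

Fix $\nu$ and the rows and columns of the minor. At the $m$ chosen gates, replace $g_t$ by $g_t\exp(\mathrm i\theta_tX_\nu)$, with independent uniform angles. This does not change the law of the gates.

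Conditional on the original gates, the $m$ chosen coordinates form a map $\Psi(\theta)$ as in Fact 2.3. Its Jacobian determinant is the chosen minor, evaluated at the modified gates. Apply that fact with $a=2\delta$ and $b=(6d^4k)^{-m}$. A union bound over the at most $4(2d^2k)^m$ choices proves (12).

**Combining the estimates.** By Fact 2.4(1), the set $\{\mathcal C_\varepsilon\le m/24\}$ is covered by $(Cd^2/\varepsilon)^{m/4}$ balls of radius $2\varepsilon$. If $\varepsilon\le(dk)^{-A}$ and $A$ is large enough, then (12) gives
$$\Pr[m_*\ge m,\ \mathcal C_\varepsilon(U_k)\le m/24]\le(Cd^9k^2\varepsilon^{3/4})^m\le(2d^2)^{-m}.$$
Summing over $m\ge1$ shows that $\Pr[\mathcal C_\varepsilon(U_k)<m_*/24]\le d^{-2}$. Since $m_*\le d^2$,
$$\mathbb E\,\mathcal C_\varepsilon(U_k)\ge\frac{\mathbb Em_*-1}{24}\ge\frac{N(k)-5}{96}\ge\frac{N(k)}{96}-1 .\qquad∎$$
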